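\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\AH}{\mathfrak A^H}
\newcommand{\AL}{\mathfrak A^L}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}~~}
\allowdisplaybreaks

\title{A Minimax-Optimal Meta-Algorithm for Combining\\ Arbitrary High-Level and Low-Level Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Reinforcement Learning (HRL) rests on the idea that a task can be learned if its parts can. Suppose that the high level can be learned once the options are given, and that each option can be learned once the values of its exits are given. How fast can both be learned together? Existing guarantees are tabular or involve concentrability coefficients, and often require each option's local objective to agree with the global one. We determine the optimal rate without these restrictions. We give a meta-algorithm that uses the two learners as black boxes. If each has $\sqrt K$ regret over $K$ episodes and the options have $E$ exits, its regret against the jointly optimal policy is $\Ot(K^{(E+1)/(E+3)})$. A matching lower bound holds for all algorithms, black-box or not. Thus $\sqrt K$ regret is preserved by hierarchical composition exactly when options have a single exit. The result extends to learners with slower rates. For hierarchies of arbitrary depth we determine the optimal exponent of the sample complexity, and it does not depend on the depth.
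\end{abstract}

\section{Introduction}
Hierarchical Reinforcement Learning (HRL) divides a task into reusable sub-tasks, or \emph{options} \citep{sutton1999,dietterich2000}, and a high-level problem that chooses among them. Much of its appeal is modularity: each part can be given to a learning method that suits it. The parts are nevertheless coupled. Consider a delivery robot with an option for crossing a corridor, which ends with the parcel either intact or dropped. The right speed depends on the value of the parcel, which is a high-level matter. Whether to use the corridor at all depends on how well the robot will eventually cross it, which is a low-level matter.

\citet{drappo2024} analyze this coupling through a meta-algorithm that alternates between a high-level and a low-level regret minimizer. They bound its regret by the regrets of the two learners under two conditions. First, locally optimal option policies must be globally optimal, which excludes the robot above. Second, the bound is multiplied by \emph{concentrability coefficients}, which can be infinite. They ask whether these coefficients come from the analysis, from the algorithm, or from the problem. The recent guarantee of \citet{jonsson2026} has no such coefficients, but it is tabular and assumes that local suboptimality controls the exit distribution.\footnote{Earlier work, and the ideas borrowed from it, are discussed in Appendix~\ref{app:related}.}

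This paper determines the cost of joint learning when each level is only assumed to be learnable on its own. Neither condition is needed. There is an unavoidable cost, and it is set by the number $E$ of exits of an option. The optimal value of an option is a convex function of $E-1$ differences between exit values, and approximating it within $\eps$ can take $\eps^{-(E-1)/2}$ policies. The difficulty is to pay for no more than this. An option can be trained only where the high level calls it. A black-box high-level learner does not reveal its exit values, and its guarantee is void once an option changes. Finally, training an option for one set of exit values can be very costly in a state that has another.

\head{Original Contributions}Let $O$ be the number of options and $d$ the number of calls per episode. Suppose both learners have regret $\Ot(C^{1/\kappa}n^{1-1/\kappa})$ in $n$ episodes, where $\kappa\ge2$.
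\begin{itemize}[noitemsep,leftmargin=*,topsep=2pt]
\item We introduce \emph{guarded refinement}, which improves an option over a region of exit values. Its cost is controlled at all exit values simultaneously, including those outside the region (Section~\ref{sec:refine}).
\item We use it in \emph{Exit-Value Meta-Learning} (EVML), whose regret is
\[
\Ot\Big(d^2K\,(OC/K)^{\frac{2}{2\kappa+E-1}}\Big),\qquad\text{that is,}\quad \Ot\Big(d^2(OC)^{\frac2{E+3}}K^{\frac{E+1}{E+3}}\Big)\ \text{ for }\kappa=2
\]
(Section~\ref{sec:meta}). For one, two and three exits this gives $K^{1/2}$, $K^{3/5}$ and $K^{2/3}$.
\item We prove that the dependence on $K$, $O$ and $C$ is optimal up to logarithms. At any depth, we show that the sample complexity scales as $\eps^{-\kappa-(E-1)/2}$, times a polynomial in the size of the hierarchy (Section~\ref{sec:lower}).
\end{itemize}
Appendices~\ref{app:refine}--\ref{app:useful} contain all proofs.

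\section{Problem Formulation}\label{sec:problem}
This section defines the two levels and what is assumed of their learners.\footnote{We write $[n]=\{1,\dots,n\}$. The quantities $E$, $\kappa$ and $c_0$ are treated as fixed. The letter $c$ denotes positive constants that depend only on them and may change between occurrences. $\Ot$ hides such constants and such powers of logarithms.} State and action spaces are finite, but no bound below depends on their size. Policies may be randomized and history-dependent. A \emph{mixture} of policies draws one of them at the start and follows it.

\head{Options}An option $o\in[O]$ is a finite-horizon MDP $\mathcal M_o$ with a fixed initial distribution. An option with several entry states is counted once per entry. A \emph{call} to $o$ runs one episode of $\mathcal M_o$, which ends in an exit $e\in[E]$. A policy $\pi$ for $o$ has an expected total reward $r(\pi)$ and an exit distribution $q(\pi)$. Put $p=E-1$. The \emph{outcome} of a call is $Y=(\text{total reward},\mathbf 1\{e=1\},\dots,\mathbf 1\{e=p\})$, and its mean $m(\pi)\in\mathbb R^E$ is the \emph{model} of $\pi$.

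Suppose that exit $e\le p$ pays $w_e$ and exit $E$ pays zero. With $\bar w=(1,w)$, define
\[
f(w)=\max_\pi\,\langle m(\pi),\bar w\rangle,\qquad \gap_\pi(w)=f(w)-\langle m(\pi),\bar w\rangle .
\]
Both functions are convex. The option they refer to will be clear from the context. Exit values $v\in[0,1]^E$ give the same gaps as the point $(v_e-v_E)_{e\le p}$ of the cube $W=[-1,1]^p$.

\head{High-Level Process}An episode has $d$ stages and starts from a fixed state distribution. At stage $h$, in state $s$, the agent takes an action $a$, which names an option $o(a)$, and calls that option with a policy of its choice. Given the exit $e$, a high-level reward and the next state are drawn from an unknown kernel $\mathcal T_h(\cdot\,|s,a,e)$. The same option may be called from many states, with different policies. All rewards are nonnegative, and those of the two levels sum to at most $1$ in an episode, whatever the actions and exits.

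\head{Libraries}A \emph{library} is a finite list of entries $j=(o_j,\tilde r_j,\tilde q_j)$, at least one per option, where $\tilde r_j\in[0,2]$ and $\tilde q_j$ is a distribution on $[E]$. It describes pre-trained options with known models. In its \emph{nominal process}, the agent picks $a$ and an entry $j$ with $o_j=o(a)$. The call pays $\tilde r_j$, the exit is drawn from $\tilde q_j$, and $\mathcal T_h$ acts as before.

\begin{assumption}[Each level is learnable on its own]\label{ass:main}
Let $R(n,\delta)=C^{1/\kappa}n^{1-1/\kappa}\log^{c_0}(3n/\delta)$, with known $C\ge1$, $\kappa\ge2$ and $c_0\ge1$. We are given two algorithms. On input $(n,\delta)$, each announces a policy before each of $n$ episodes, and with probability at least $1-\delta$ the suboptimalities of these policies sum to at most $R(n,\delta)$.
\begin{itemize}[noitemsep,topsep=2pt]
\item $\AL$ does so in $\mathcal M_o$ with exit payoffs $w$, for any given $o$ and any given fixed $w\in[-2,2]^p$.
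\item $\AH$ does so in the nominal process of any given fixed library.
\end{itemize}
\end{assumption}

Neither learner has to report values or to tolerate drift or misspecification. Different options may use different methods, for instance UCBVI \citep{azar2017} for one and function approximation for another. Because the library is known to $\AH$, its size need not affect the regret. For example, if $\mathcal T_h$ is linear in features $\phi(s,a,e)$, as every tabular kernel is, the nominal process is a linear MDP with features $(\sum_e\tilde q_{j,e}\phi(s,a,e),\tilde r_j)$. The algorithm of \citet{jin2020} then qualifies with $\kappa=2$.

\head{Regret}Let $V^*$ be the largest expected return over all choices at both levels, and let $V_t$ be the expected return of the policy played in episode $t$. The regret is $\mathrm{Regret}(K)=\sum_{t=1}^K(V^*-V_t)$.

\section{Guarded Refinement}\label{sec:refine}
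We first consider a single option. We cover $W$ by cells on which $f$ is nearly affine, so that one policy serves a whole cell. We then show how to refine a cell cheaply without knowing the exit values of the caller. Fix a final level $k_*\ge1$, and put $b_k=2^{-k}$ and $\gamma=1/(12k_*)$.

\head{Cells}The directions in which $f$ is nearly affine around $x$ form the symmetric convex set
\[
B(x;b)=\{u\in W: D_x(u)\le b\},\qquad D_x(u)=f(x+u)+f(x-u)-2f(x).
\]
A \emph{cell} has a level $k$, a center $x\in W$, a symmetric convex shape $P\subseteq W$, a base policy $\pi^1$ and an estimate $\hat m^1$. Its \emph{core} is $x+\gamma P$. It is \emph{valid} if
\begin{gather}
(1-6\gamma)^kB(x;b_k)\subseteq P\subseteq B(x;2b_k),\label{eq:v1}\\
\gap_{\pi^1}\le 6b_k/\gamma\ \text{ on }x+P,\qquad \|\hat m^1-m(\pi^1)\|_1\le2b_k.\label{eq:v2}
\end{gather}
To initialize, we create level-$0$ cells at uncovered points of $W$ until their cores cover $W$. They have $P=W$, an arbitrary $\pi^1$ and $\hat m^1=0$. A cell is \emph{active} until it is refined.

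\head{Refinement}Consider a cell of level $k<k_*$. Let $X$ be a maximal subset of $x+(1-\gamma)P$ whose pairwise differences lie outside $(\gamma^2/200)P$. Comparing volumes gives $|X|\le Q:=(1+400/\gamma^2)^p$. Each $w\in X$ is a \emph{query}. An answer $(\pi_w,\hat m_w)$ is \emph{accurate} if $\gap_{\pi_w}(w)$ and $\|\hat m_w-m(\pi_w)\|_1$ are both at most $b_k/100$.

Given the answers, let $\hat f(y)=\max_{w\in X}\langle\hat m_w,\bar y\rangle$, and define $\hat D$ from $\hat f$ as $D$ was from $f$. While some $y\in W\cap(x+\gamma P)$ lies in the core of no level-$(k+1)$ cell created so far, we create such a cell with center $y$ and shape
\[
P'=\{u\in(1-2\gamma)P:\ \hat D_y(u)\le\tfrac32b_{k+1}\}.
\]
Its base policy and estimate are the answer to a query $w$ with $y-w\in(\gamma^2/200)P$.

\begin{lemma}\label{lem:cells}
Suppose all answers are accurate. Then, in whatever order cells are refined, every cell is valid, the cores of the active cells cover $W$, and at most $(k_*+1)(c\,k_*^3\,2^{k_*})^{p/2}$ cells are ever created.
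\end{lemma}

\head{The Guard}A query can be answered by running $\AL$. Its policies are good at $w$, but they may be very bad at the exit values $w^\circ$ of the caller, even when $\pi^1$ is good there. We therefore give each cell a \emph{portfolio} $\pi^1,\dots,\pi^L$, initially just $\pi^1$, and offer the caller only its uniform mixture $\sigma$. If $\sigma$ is good at $w^\circ$, so is every member, and so is every model in an ellipsoid that the members span. Algorithm~\ref{alg:job} trains as long as the observed outcomes stay in this ellipsoid. If they leave it, the behavior responsible joins the portfolio. The budgets $n_k\ge1/b_k$ are set in Section~\ref{sec:meta}.

\begin{algorithm}[t]
\caption{One job of guarded refinement}\label{alg:job}
\small
\begin{algorithmic}[1]
\STATE \textbf{Input:} a cell of level $k<k_*$, its portfolio $\pi^1,\dots,\pi^L$ and stored vectors $z^2,\dots,z^L$
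\STATE $n\gets n_k$, \ $\Sigma\gets b_k^2I+\sum_{i=2}^Lz^i(z^i)^\top$
\FOR{$w\in X$}
\STATE Start a fresh run of $\AL$ with payoffs $w$ and budget $n$
\FOR{$t=1,\dots,n$}
\STATE Execute its policy $\pi_t$ in one call, observe $Y_t$, and set $z_t=\frac1n\sum_{s\le t}(Y_s-\hat m^1)$
\IF{$z_t^\top\Sigma^{-1}z_t>1$}
\STATE Add $\pi^{L+1}=\frac1n\sum_{s\le t}\pi_s+(1-\frac tn)\pi^1$ to the portfolio, store $z^{L+1}=z_t$, and \textbf{end the job}
\ENDIF
\ENDFOR
\STATE Answer $w$ with the mixture $\pi_w=\frac1n\sum_t\pi_t$ and $\hat m_w=\frac1n\sum_tY_t$
\ENDFOR
\STATE Refine the cell
\end{algorithmic}
\end{algorithm}

Call a run of $\AL$ \emph{typical} if, at each of its steps $t$,
\begin{equation}\label{eq:typical}
\sum_{s\le t}\gap_{\pi_s}(w)\le\frac{n_kb_k}{100},\qquad\Big\|\sum_{s\le t}\big(Y_s-m(\pi_s)\big)\Big\|_1\le\frac{n_kb_k}{100}.
\end{equation}
A typical run that reaches its end gives an accurate answer.

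\begin{lemma}\label{lem:guard}
Consider a valid cell of level $k$ all of whose runs are typical. Its portfolio never has more than $ck_*$ members, and $\gap_\sigma\le7b_k/\gamma$ on $x+P$. Moreover, the policies executed in any one job satisfy
\[
\sum_{\text{calls of the job}}\gap_{\pi}(w^\circ)\ \le\ c\,Q\,k_*^{3/2}\,n_k\big(\gap_\sigma(w^\circ)+b_k\big)\qquad\text{for every }w^\circ\in W,
\]
where $\sigma$ is the mixture at the start of the job.
\end{lemma}

Up to logarithmic factors and the accuracy $b_k$, training therefore costs no more than playing $\sigma$, whatever fixed exit values the caller has.

\section{Meta-Algorithm for Arbitrary Learners}\label{sec:meta}
We now combine guarded refinement with the high-level learner. Set
\[
\eps=\Big(\frac{d^2OC}{K}\Big)^{\frac1{\kappa+p/2}},\quad k_*=\lceil\log_2(1/\eps)\rceil,\quad \iota=c\log\frac{2K}\delta,\quad n_k=\lceil\iota^{c}\,dC\,b_k^{-\kappa}\rceil,\quad n_*=n_{k_*}.
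\]
We may assume $\eps\le1/2$, since otherwise the bound we seek is trivial. Both learners are run with confidence parameter $\delta_0=e^{-(2c_1+2)\iota}$, where $c_1$ is the constant of Lemma~\ref{lem:est}. The exponent in $n_k$ is large enough that $n_0\ge2d\iota$, that $R(n_k,\delta_0)\le n_kb_k/100$, and that Azuma's inequality gives the second part of \eqref{eq:typical} with probability $1-e^{-\iota}$.

Each active cell of each option contributes one entry $j$ to the library, and the entry is executed by the cell's mixture $\sigma_j$. When the portfolio changes, the entry is replaced by a new one. We write $b(j)$ and $n(j)$ for $b_k$ and $n_k$ at the level of $j$, and call $j$ \emph{final} if this level is $k_*$. Suppose $j$ was called $N$ times in earlier high-level phases, with exit counts $N^1,\dots,N^E$. Put $N_j=N+\iota$, let $\hat r_j$ be the total reward of these calls divided by $N_j$, and advertise
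\begin{equation}\label{eq:adv}
\tilde q_{j,e}=\frac{N^e+\iota}{N+E\iota},\qquad \tilde r_j=\min\Big\{2,\ \hat r_j+\frac{7b(j)}{\gamma}+c_1\sqrt{\frac\iota{N_j}}\Big\}.
\end{equation}

\begin{algorithm}[t]
\caption{Exit-Value Meta-Learning (EVML)}\label{alg:evml}
\small
\begin{algorithmic}[1]
\STATE Create the level-$0$ cells of every option
\FOR{rounds $1,2,\dots$, until $K$ episodes have been played}
\STATE Form the library \eqref{eq:adv} and keep it fixed for the round. Let $\Lambda=1+\log(\text{its size})$
\STATE \textbf{High-level phase.} Start a fresh run of $\AH$ with budget $n_*$. When it picks $j$, execute $\sigma_j$ and report the true exit and the reward $\tilde r_j$. Stop after the first episode $\tau$ at which
\[
\text{(i) }\tau=n_*,\quad\text{or (ii) }\sum_{\text{calls}}\frac1{N_j}\ge1,\quad\text{or (iii) }\sum_{\text{non-final calls}}\frac1{n(j)}\ge1,
\]
where the sums run over the calls of this phase
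\IF{(iii) holds}
\STATE \textbf{Low-level phase.} Let $\bar\mu$ be the uniform mixture of the policies $\mu_1,\dots,\mu_\tau$ of $\AH$
\STATE \emph{Selection.} Play $\bar\mu$ until the first episode $T\ge1$ with $T\le20\tau\Lambda|J|$, where $J$ is the set of non-final entries called at least $n(j)$ times in these $T$ episodes
\STATE \emph{Training.} Open one job (Algorithm~\ref{alg:job}) for each $j\in J$. Until all have ended, play episodes as follows. Draw $h\in[d]$ uniformly and follow $\bar\mu$. If the entry picked at stage $h$ has an open job, give that one call to the job
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

EVML (Algorithm~\ref{alg:evml}) freezes one level while the other learns, as in \citet{drappo2024}. The bonuses in \eqref{eq:adv} draw the high level toward options that may still improve, which replaces concentrability. Rule (ii) stops $\AH$ before it can reliably distinguish the true exit distributions from the advertised ones. Rule (iii) stops it once it has relied substantially on unfinished cells. The selection step then finds enough such cells to justify the cost of replaying $\bar\mu$.

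\head{Theoretical Analysis}The next two lemmas hold for all rounds on one event of probability at least $1-\delta$, defined in Appendix~\ref{app:meta}.

\begin{lemma}\label{lem:high}
The regret of each high-level phase is at most a deterministic $U=\Ot(d\eps n_*)$, with $U\ge\eps n_*$.
\end{lemma}

\begin{lemma}\label{lem:low}
Each low-level phase ends, has $J\neq\emptyset$, and has regret $\Ot(d\,|J|\,U)$.
\end{lemma}

Every job retires an entry, and Section~\ref{sec:refine} shows that only $\Ot(O\eps^{-p/2})$ entries are ever created. This leads to the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, with probability at least $1-\delta$, EVML satisfies
\[
\mathrm{Regret}(K)\le\Ot\Big(d^2K\,(OC/K)^{\frac{2}{2\kappa+E-1}}\Big).
\]
\end{theorem}

The comparator is the joint optimum, in which an option may behave differently in every state that calls it. Nothing is assumed about reachability, and the number of calling states enters only through the constant of $\AH$. For $E=1$ and $\kappa=2$ the bound is $\Ot(d^2\sqrt{OCK})$. For $E\ge2$ it is worse than the rate of either learner, and the next section shows that this is necessary.

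\section{Optimality and Deeper Hierarchies}\label{sec:lower}
The following lower bound is information-theoretic. The algorithm may know the family of problems and may ignore the two learners.

\begin{theorem}\label{thm:lower}
For every $E\ge1$ and $\kappa\ge2$ there are $c,C_0>0$ such that the following holds for all $O\ge1$ and $C\ge C_0$. Each claim concerns a family of problems with $d=1$ and a known high level, on all of which one pair $(\AH,\AL)$ satisfies Assumption~\ref{ass:main}.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item For each $K\ge OC$ there is a family on which every algorithm has worst-case expected regret at least $cK(OC/K)^{2/(2\kappa+E-1)}$.
\item For each $\eps\le c$ there is a family such that every algorithm using at most $cOC\eps^{-\kappa-(E-1)/2}$ episodes fails, on some member, to return an $\eps$-optimal policy with probability at least $1/7$.
\end{enumerate}
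\end{theorem}

In these families, any two policies reach each high-level state and each exit with probabilities within a factor $2$ of each other. Bounded concentrability of states therefore does not restore the $\sqrt K$ rate.

\head{Arbitrary Depth}Now let options call other options. Each $o\in[O]$ is a finite-horizon process like the high-level one and ends in one of $E$ exits. Each of its actions calls an option of larger index, or none. An episode is one call to option $1$. Whatever the actions and exits, it contains at most $d$ calls in total and has total reward at most $1$. We assume that each option has a learner with regret $R(n,\delta)$ in its nominal process, for any given library of the options it can call and any given exit payoffs $w\in[-2,2]^p$.

One might expect each level to multiply the sample complexity by $\eps^{-(E-1)/2}$. In fact this factor is paid once.

\begin{theorem}\label{thm:deep}
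For hierarchies of any depth, there is a meta-algorithm that, with probability at least $1-\delta$, returns an $\eps$-optimal policy after $\Ot\big((dO)^c\,C\,\eps^{-\kappa-(E-1)/2}\big)$ episodes.
\end{theorem}

By Theorem~\ref{thm:lower}(b), the exponent of $\eps$ is optimal already for two levels.

\section{Conclusions}
We showed that learnability of the levels of a hierarchy implies learnability of the whole, and found the optimal rate. Concentrability coefficients and agreement between local and global objectives can both be removed. What remains is a factor $\eps^{-(E-1)/2}$, which is the cost of reusing an option under varying exit values.

The bounds are worst-case over all learnable components, and additional structure, such as small tabular options, permits faster rates. They are most informative when $E$ is small, because the hidden logarithmic powers grow with $E$. We have not optimized the dependence on $d$ or the running time. For three or more levels we have determined the exponent of the sample complexity but not that of the regret. When $\kappa=2$, committing to the output of Theorem~\ref{thm:deep} gives regret $\Ot(K^{(E+3)/(E+5)})$, against the lower bound $K^{(E+1)/(E+3)}$.

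\appendix

\section{Related Works}\label{app:related}
\citet{fruit2017} bound the regret of learning with fixed options. \citet{drappo2023} learn the options first and the high level afterwards, obtaining $K^{2/3}$ regret when local and global optima agree. The closest work is \citet{drappo2024}, from which we take the problem and the idea of alternating between two regret minimizers. \citet{jonsson2026} learn both levels in parallel in a tabular model and compete with the best high-level policy over locally optimal options. \citet{wen2020} prove Bayesian regret bounds for tabular MDPs with repeated sub-MDPs, and \citet{hahn2022} study finite recursive MDPs. \citet{kao2022} combine specific optimistic leader and follower algorithms. \citet{agarwal2017} choose among black-box bandit learners, a setting without exits or continuation values. \citet{wu2021} obtain $\sqrt K$ regret in tabular MDPs under changing linear objectives. Theorem~\ref{thm:lower} shows that such a rate does not follow from learnability of each fixed objective.

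Keeping several policies for a region, indexed by exit values, goes back to the planning methods of \citet{hauskrecht1998} and \citet{parr1998}. It reappears in \citet{wen2020} and \citet{watanabe2024}. The exponent $p/2$ is that of polytope approximation \citep{dudley1974,bronshtein1975}. The sets $B(x;b)$ are a functional form of Macbeath regions, and hierarchies of such regions were used for known convex bodies by \citet{arya2017}. Our packing bound combines Dudley's argument with the log-Laplace smoothing of \citet{bubeck2015}. Exploring within an ellipsoid around the current choice is in the spirit of \citet{abernethy2008}. Determinant doubling is standard \citep{abbasi2011}, as is deviating from a fixed policy at one random stage \citep{kakade2002}. What is new here is the reduction, including the guard and the schedule that make its regret optimal, and the resulting rates.

\section{Proofs for Guarded Refinement}\label{app:refine}
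This appendix uses only the fact that the models form a compact convex subset $\mathcal K$ of $[0,1]\times\{q\in\mathbb R^p_+:\sum_eq_e\le1\}$. In particular, $f$ is $1$-Lipschitz for $\|\cdot\|_\infty$, and gaps are at most $3$ on $W$ and at most $5$ on $[-2,2]^p$. Since $D_x$ is convex and vanishes at $0$, we have $D_x(tu)\le tD_x(u)$ for $t\in[0,1]$.

\subsection{Three geometric facts}
\begin{lemma}\label{lem:transfer}
Let $P\subseteq B(x;2b)$ be symmetric and convex, and let $w\in x+(1-\gamma)P$. Every policy satisfies $\gap_\pi\le\frac2\gamma(2b+\gap_\pi(w))$ on $x+P$.
\end{lemma}
\begin{proof}
Let $\ell$ be an affine minorant of $f$ with $\ell(x)=f(x)$. For $u\in P$, the nonnegative numbers $(f-\ell)(x\pm u)$ sum to $D_x(u)\le2b$. Hence the affine function $F(y)=\ell(y)+2b-\langle m(\pi),\bar y\rangle$ satisfies $0\le\gap_\pi\le F\le\gap_\pi+2b$ on $x+P$. Writing $w=\gamma x+(1-\gamma)(x+u)$ gives $F(w)\ge\gamma F(x)$. By symmetry of $P$, $F\le2F(x)$ on $x+P$.
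\end{proof}

\begin{lemma}\label{lem:stable}
If $y\in x+\gamma B(x;2b)$, then $B(y;b)\subseteq(1+4\gamma)B(x;b)$.
\end{lemma}
\begin{proof}
Let $y=x+\gamma u$ and $v\in B(y;b)$. We have $x\pm\frac v{1+\gamma}=\frac{(y\pm v)+\gamma(x-u)}{1+\gamma}$ and $f(y)\le(1-\gamma)f(x)+\gamma f(x+u)$. Convexity gives
\[
D_x\Big(\frac v{1+\gamma}\Big)\le\frac{D_y(v)+2\gamma D_x(u)}{1+\gamma}\le\frac{1+4\gamma}{1+\gamma}\,b .
\]
Therefore $D_x(v/(1+4\gamma))\le b$.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $b,\lambda\in(0,1]$. If $y_1,\dots,y_N\in W$ satisfy $y_j-y_i\notin\lambda B(y_i;b)$ for all $i<j$, then $N\le\big(c\log(2/b)/(\lambda^2b)\big)^{p/2}$.
\end{lemma}
\begin{proof}
Choose $\eta=b/(c\log(2/b))$ with $c$ so large that $\eta(11+2E\log(1/\eta))\le b$. Let $m$ be uniform on $\mathcal K$ within its affine hull, and define the smooth convex function
\[
\varphi(w)=\eta\log\Ex\exp(\langle m,\bar w\rangle/\eta).
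\]
For $w\in[-2,2]^p$, shrink $\mathcal K$ by the factor $\eta$ toward a maximizer of $\langle\cdot,\bar w\rangle$. The resulting set has probability at least $\eta^E$, and $\langle m,\bar w\rangle\ge f(w)-5\eta$ on it. Thus
\begin{equation}\label{eq:smooth}
f-\eta\big(5+E\log(1/\eta)\big)\le\varphi\le f\qquad\text{on }[-2,2]^p.
\end{equation}
The map $\Phi(w)=w+\nabla\varphi(w)$ sends $W$ into $[-1,2]^p$. We claim that, for $x,y\in W$,
\[
\|\Phi(y)-\Phi(x)\|_2^2\le\lambda^2\eta/4\quad\Longrightarrow\quad u:=y-x\in\lambda B(x;b).
\]
The points $\Phi(y_i)$ are then $\lambda\sqrt\eta/2$-separated, and comparing volumes proves the lemma.

To prove the claim, put $\psi(t)=\varphi(x+tu)/\eta$. Expanding the square gives
$\|\Phi(y)-\Phi(x)\|_2^2\ge\|u\|_2^2+2\eta(\psi'(1)-\psi'(0))$, and both terms are nonnegative. So $u/\lambda\in W$ and $\psi'(1)-\psi'(0)\le\lambda^2/8$.

The derivatives $\psi''(t)$ and $\psi'''(t)$ are the second and third central moments of a linear function of $m$ under an exponential tilt of the uniform law. This random variable is log-concave. A centered real log-concave variable $Z$ satisfies $|\Ex Z^3|\le2(\Ex Z^2)^{3/2}$ \citep[Lemma~2]{bubeck2015}. Hence either $\psi''\equiv0$ or $(\psi'')^{-1/2}$ is $1$-Lipschitz. In the second case, with $s^2=\psi''(0)$,
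\[
\frac{\lambda^2}8\ge\int_0^1\frac{s^2}{(1+st)^2}\,dt=\frac{s^2}{1+s}.
\]
This forces $s\le1$ and then $s\le\lambda/2$. In both cases $\psi''(t)\le\lambda^2$ for $|t|\le1/\lambda$, so $\psi(1/\lambda)+\psi(-1/\lambda)-2\psi(0)\le1$. By \eqref{eq:smooth}, $D_x(u/\lambda)\le\eta(11+2E\log(1/\eta))\le b$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cells}}
\emph{Validity.} Level-$0$ cells are valid because $D_x\le2$ on $W$, gaps are at most $5$, and $\|m(\pi)\|_1\le2$. Consider the refinement of a valid cell, and write $b=b_k$. By Lemma~\ref{lem:transfer}, each answer has $\gap_{\pi_w}\le6b/\gamma$ on $x+P$. For $y\in x+(1-\gamma)P$, take $w\in X$ with $y-w\in(\gamma^2/200)P$. The point $w+(200/\gamma)(y-w)$ lies in $x+P$, so convexity gives
\begin{equation}\label{eq:near}
\gap_{\pi_w}(y)\le\frac b{100}+\frac\gamma{200}\cdot\frac{6b}\gamma=\frac b{25}.
\end{equation}
Replacing a model by its estimate changes its value by at most $b/50$. Hence $|\hat f-f|\le b/16$ on $x+(1-\gamma)P$. For a new center $y$, it follows that $|\hat D_y-D_y|\le b_{k+1}/2$ on $(1-2\gamma)P$, and so
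\[
(1-2\gamma)P\cap B(y;b_{k+1})\subseteq P'\subseteq B(y;2b_{k+1}).
\]
The set $P'$ is symmetric and convex because $\hat f$ is convex. Lemma~\ref{lem:stable} and \eqref{eq:v1} give $(1-6\gamma)^kB(y;b_{k+1})\subseteq(1+4\gamma)P$. Since $(1-6\gamma)(1+4\gamma)\le1-2\gamma$, the new cell satisfies \eqref{eq:v1}. It satisfies \eqref{eq:v2} by accuracy, \eqref{eq:near}, and Lemma~\ref{lem:transfer} applied at its center.

\emph{Coverage.} For $w\in W$, take a cell of highest level whose core contains $w$. Had it been refined, a core of the next level would contain $w$. So it is active.

\emph{Counting.} As $(1-6\gamma)^k\ge1/2$, a level-$k$ core with center $y$ contains $y+\frac\gamma2B(y;b_k)$. Later centers of that level lie outside it. Apply Lemma~\ref{lem:pack} with $\lambda=\gamma/2$ to each level. \qed

\subsection{Proof of Lemma~\ref{lem:guard}}
Write $b=b_k$ and $n=n_k$. Each new member multiplies $\det\Sigma$ by $1+z^\top\Sigma^{-1}z>2$, and $\|z\|_2^2\le E$. Hence $2^{L-1}b^{2E}\le\det\Sigma\le(b^2+L)^E$, which gives $L\le ck_*$.

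Apply Lemma~\ref{lem:transfer} to each $\pi_s$, and use \eqref{eq:typical} and \eqref{eq:v2}. On $x+P$, a new member has gap at most
\[
\frac tn\cdot\frac{4b}\gamma+\frac2\gamma\cdot\frac b{100}+\Big(1-\frac tn\Big)\frac{6b}\gamma\le\frac{7b}\gamma .
\]
The same bound follows for $\sigma$.

Fix $w^\circ\in W$ and let $g=\gap_\sigma(w^\circ)$. Gaps are nonnegative, so each member has a gap in $[0,Lg]$ at $w^\circ$. By \eqref{eq:typical} and \eqref{eq:v2}, at each step of each run,
\begin{equation}\label{eq:disp}
\Big\|z_t-\frac1n\sum_{s\le t}\big(m(\pi_s)-m(\pi^1)\big)\Big\|_1\le3b.
\end{equation}
In particular $z^i$ is within $3b$ of $m(\pi^i)-m(\pi^1)$, so $|\langle z^i,\bar w^\circ\rangle|\le Lg+3b$. Therefore
\[
\|\bar w^\circ\|_\Sigma\le\sqrt E\,b+\sqrt L\,(Lg+3b).
\]
Let $t$ be the last step of a run of the job. The guard did not fire at step $t-1$, so $|\langle z_{t-1},\bar w^\circ\rangle|\le\|\bar w^\circ\|_\Sigma$ by Cauchy--Schwarz. By \eqref{eq:disp},
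\[
\sum_{s\le t}\gap_{\pi_s}(w^\circ)\le3+(t-1)\gap_{\pi^1}(w^\circ)+n\big(\|\bar w^\circ\|_\Sigma+3b\big)\le cL^{3/2}n(g+b).
\]
A job has at most $Q$ runs. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:meta}
For the analysis we let the last round run to its end, which can only increase the regret. The \emph{good event} is that all of the following hold.
\begin{enumerate}[label=(G\arabic*),noitemsep]
\item Every run of $\AL$ is typical.
\item Lemma~\ref{lem:est} holds for every entry and every sample size $N\le dK$.
\item Inequalities \eqref{eq:nominal} and \eqref{eq:real} below hold in every high-level phase.
\item Every application of Lemma~\ref{lem:mult} in Section~\ref{app:low} succeeds.
\end{enumerate}
The calls given to a run of $\AL$ are fresh episodes of $\mathcal M_o$, however they are interleaved with other calls. So Assumption~\ref{ass:main} applies to each run. Each individual requirement fails, before any other has failed, with probability at most $ce^{-\iota}$. Until the first failure, Lemmas~\ref{lem:cells} and~\ref{lem:guard} bound the number of entries ever created by
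\[
M=c\,O\,k_*^2\,(ck_*^32^{k_*})^{p/2}=\Ot(O\eps^{-p/2}).
\]
There are at most $K$ rounds and $MQ\le(2K)^c$, so there are at most $(2K)^c$ requirements. The good event thus has probability at least $1-\delta$ if the constant in $\iota$ is large enough. We will also use $n_kb_k\le2\eps n_*$ for all $k\le k_*$.

\subsection{Proof of Lemma~\ref{lem:high}}
\emph{Optimism.} Fix an option and $v\in[0,1]^E$. Some active core contains $(v_e-v_E)_{e\le p}$. By Lemma~\ref{lem:guard}, (G2) and \eqref{eq:adv}, its entry satisfies
\[
\tilde r_j+\langle\tilde q_j,v\rangle\ge\max_\pi\big(r(\pi)+\langle q(\pi),v\rangle\big).
\]
The truncation in \eqref{eq:adv} is harmless, since the right side is at most $2$. Apply this at each stage, state and action, with $v$ the vector of true optimal continuation values. Backward induction shows that the optimal nominal value satisfies $\tilde V^*\ge V^*$.

\emph{Change of measure.} Let $\tilde G_t\in[0,2d+1]$ be the return reported to $\AH$ in episode $t$. Suppose first that the exits were drawn from the $\tilde q_j$. Assumption~\ref{ass:main} and the maximal Azuma inequality would give, with probability at least $1-2\delta_0$,
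\begin{equation}\label{eq:nominal}
\sum_{t<\tau}(\tilde V^*-\tilde G_t)\le R(n_*,\delta_0)+cd\sqrt{n_*\iota}.
\end{equation}
The actual observations of $\AH$ differ from the nominal ones only in that exits are drawn from $q(\sigma_j)$. Stop at the call at which $\sum1/N_j$ first reaches $1$, or at the end of the phase if there is no such call. By then $\tau$ is known, so the event \eqref{eq:nominal} is determined. By (G2), the $\chi^2$ divergences of the calls made sum to at most $2c_1\iota$. Lemma~\ref{lem:change} shows that \eqref{eq:nominal} fails in the actual run with probability at most $(2\delta_0e^{2c_1\iota})^{1/2}\le2e^{-\iota}$.

\emph{Summation.} Obtain $G_t$ from $\tilde G_t$ by replacing each $\tilde r_j$ with $r(\sigma_j)$. Its conditional mean is $V_t$. With probability $1-e^{-\iota}$, Azuma's inequality gives
\begin{equation}\label{eq:real}
\sum_{t<\tau}(G_t-V_t)\le cd\sqrt{n_*\iota}.
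\end{equation}
Summing over the calls of the first $\tau-1$ episodes,
\[
\sum_{t<\tau}(\tilde G_t-G_t)\overset{(a)}{\le}\sum_{\text{calls}}\Big(\frac{7b(j)}\gamma+2c_1\sqrt{\frac\iota{N_j}}\Big)\overset{(b)}{\le}\frac7\gamma\big(2\eps n_*+d\eps n_*\big)+2c_1\sqrt{\iota dn_*}.
\]
\begin{enumerate}[label=(\alph*),noitemsep]
\item This follows from \eqref{eq:adv} and (G2).
\item Rules (ii) and (iii) have not yet fired. Non-final calls have $b(j)\le2\eps n_*/n(j)$, final calls have $b(j)\le\eps$, and there are at most $dn_*$ calls. The last term uses Cauchy--Schwarz.
\end{enumerate}
Add the three bounds, and add $1$ for episode $\tau$. Since $R(n_*,\delta_0)$ and $\sqrt{n_*\iota}$ are at most $\eps n_*$, the total is at most $U:=cd\eps n_*/\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:low}}\label{app:low}
Let $\Delta$ be the true suboptimality of $\bar\mu$ executed with the $\sigma_j$. Lemma~\ref{lem:high} gives $\tau\Delta\le U$. Let $\rho_j$ be the expected number of calls to $j$ in an episode of $\bar\mu$.

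\emph{Selection ends.} Apply Lemma~\ref{lem:mult} to the high-level phase, taking as $X_t$ the contribution of episode $t$ to the sum in (iii), multiplied by $n_0/d$. Since (iii) holds and $n_0\ge2d\iota$, we get
\[
\sum_{j\text{ non-final}}\frac{\rho_j}{n(j)}\ge\frac1{4\tau}.
\]
Sort the summands as $x_1\ge x_2\ge\cdots$. They are at most $1$. The harmonic sum over their indices is at most $\Lambda$, so some $i$ has $ix_i\ge1/(4\tau\Lambda)$. By Lemma~\ref{lem:mult}, for every $T$ the number of calls to $j$ in $T$ episodes of $\bar\mu$ lies between $T\rho_j/2-d\iota$ and $2T\rho_j+d\iota$. At time $\lceil4/x_i\rceil\le20\tau\Lambda i$, each of the first $i$ entries has therefore been called at least $n(j)$ times. So selection has stopped by then. When it stops,
\begin{equation}\label{eq:select}
J\ne\emptyset,\qquad T\Delta\le20\Lambda|J|U,\qquad n(j)\le4T\rho_j\ \text{ for all }j\in J.
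\end{equation}

\emph{Training ends.} A training episode follows $\bar\mu$ up to stage $h$, so it picks $j$ at that stage with probability $\rho_j/d$. By Lemma~\ref{lem:mult} and \eqref{eq:select}, in $16dQT$ episodes this happens at least $2Qn(j)-\iota\ge Qn(j)$ times for each $j\in J$. All jobs have ended by then.

\emph{Each job faces fixed exit values.} Run $\bar\mu$ up to a uniform stage $h$, and condition on $j$ being picked there. Let $v_{j,e}\in[0,1]$ be the expected reward collected after this call if its exit is $e$ and the episode continues as under $\bar\mu$. Put $w_j=(v_{j,e}-v_{j,E})_{e\le p}\in W$. This vector is constant during the phase.

The high-level policy and kernel depend on the execution of a call only through its exit. Hence replacing each $\sigma_j$ by a policy $\pi_j$, at the uniform stage only, changes the expected return by exactly
\begin{equation}\label{eq:swap}
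\sum_j\frac{\rho_j}d\,\langle m(\pi_j)-m(\sigma_j),\bar w_j\rangle=\sum_j\frac{\rho_j}d\big(g_j-\gap_{\pi_j}(w_j)\big),\qquad g_j:=\gap_{\sigma_j}(w_j).
\end{equation}
Take each $\pi_j$ optimal for $w_j$. No policy has a value above $V^*$, so
\begin{equation}\label{eq:gaps}
\sum_j\rho_jg_j\le d\Delta .
\end{equation}

\emph{Cost.} If training episode $t$ gives a call to job $j$, let $X_t\in[0,3]$ be the gap at $w_j$ of the policy executed. Otherwise let $X_t=0$. By \eqref{eq:swap}, the regret of the episode is at most $\Delta+\Ex[X_t\,|\,\text{past}]$. The regret of the whole phase is therefore
\begin{align*}
&\overset{(a)}{\le}(1+16dQ)T\Delta+2\sum_tX_t+6\iota
\overset{(b)}{\le}\Ot\Big(dT\Delta+\sum_{j\in J}n(j)\big(g_j+b(j)\big)\Big)\\
&\overset{(c)}{\le}\Ot\big(dT\Delta+|J|\eps n_*\big)\overset{(d)}{\le}\Ot(d|J|U).
\end{align*}
\begin{enumerate}[label=(\alph*),noitemsep]
\item This uses the bound on the length of training and Lemma~\ref{lem:mult}.
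\item Apply Lemma~\ref{lem:guard} to job $j$ with $w^\circ=w_j$.
\item Use $n(j)\le4T\rho_j$ and \eqref{eq:gaps}.
\item Use \eqref{eq:select} and $U\ge\eps n_*$. \qed
\end{enumerate}

\subsection{Summing over the rounds}
At most $K/n_*+1$ high-level phases satisfy (i).

Suppose a phase satisfies (ii) and calls each entry $j$ exactly $a_j$ times. Then $\prod_j(1+a_j/N_j)\ge2$, so the product of $N_j/\iota$ over all entries ever created at least doubles. This product starts at $1$, never decreases, and is at most $(1+dK)^M$ when the last round begins. Hence $\Ot(M)$ phases satisfy (ii).

Each job retires its entry, by changing the portfolio or by refining the cell. So the sizes $|J|$ sum to at most $M$ over all rounds, and at most $M$ phases satisfy (iii). Lemmas~\ref{lem:high} and~\ref{lem:low} now give
\[
\mathrm{Regret}(K)\le\Ot\big((K/n_*+dM)\,U\big)=\Ot\big(d\eps K+d^3OC\,\eps^{1-\kappa-p/2}\big)=\Ot(d\eps K).
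\]
Since $\kappa+p/2\ge2$, we have $\eps\le d\,(OC/K)^{1/(\kappa+p/2)}$, and the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\emph{The family.} Fix $\alpha\in(0,1/16]$ and let $A=\lfloor c_2C\alpha^{2-\kappa}\rfloor$, where $c_2\le2^{-p}$ is a small constant. Taking $C_0=2/c_2$ ensures $A\ge2$. Let $Z$ be a product grid of spacing $2\sqrt\alpha$ in $[\frac1{4E},\frac1{2E}]^p$, with $|Z|\ge(8E\sqrt\alpha)^{-p}$. Call each pair $i=(o,z)\in[O]\times Z$ a \emph{group}, and let $I=O|Z|$. A problem is specified by one parameter $\theta_i\in[A]$ per group.

Option $o$ has a single step, with actions $(z,a)\in Z\times[A]$. Action $(z,a)$ leads to exit $e\le p$ with probability $z_e$, and to exit $E$ otherwise. Independently, it gives a reward in $\{0,\frac12\}$ with mean
\[
\tfrac14-\tfrac12\|z\|_2^2+\alpha\,\mathbf 1\{a=\theta_{o,z}\}\ \in\ \big[\tfrac7{32},\tfrac5{16}\big].
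\]
The high level starts in a uniformly random state $(o,y)\in[O]\times Z$, where only option $o$ is available. It pays $y_e$ after exit $e\le p$ and nothing after exit $E$. Under exit payoffs $w$, action $(z,a)$ has value
\begin{equation}\label{eq:parab}
\tfrac14+\tfrac12\|w\|_2^2-\tfrac12\|z-w\|_2^2+\alpha\,\mathbf 1\{a=\theta_{o,z}\}.
\end{equation}
In state $(o,y)$, every action other than $(y,\theta_{o,y})$ therefore loses at least $\alpha$.

\emph{Both levels are learnable.} The high level is known, so planning gives an $\AH$ with zero regret. For $\AL$, fix $w$. If $n\le C\alpha^{-\kappa}$, play any action whose $z$ is nearest to $w$. By \eqref{eq:parab}, the regret is at most $\alpha n\le C^{1/\kappa}n^{1-1/\kappa}$.

If $n>C\alpha^{-\kappa}$, keep in each coordinate the (at most) two grid values nearest to $w_e$. Any other value increases $\|z-w\|_2^2$ by at least $4\alpha$ over the nearest one. So an optimal action is among the at most $2^pA\le n$ that remain. UCB on these has regret at most $c\sqrt{An\log(3n/\delta)}$ with probability $1-\delta$ \citep{lattimore2020}. Moreover,
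\[
\sqrt{A/n}\le\sqrt{c_2}\,\alpha\,(C\alpha^{-\kappa}/n)^{1/2}\le\sqrt{c_2}\,\alpha\,(C\alpha^{-\kappa}/n)^{1/\kappa}=\sqrt{c_2}\,(C/n)^{1/\kappa}.
\]
Thus Assumption~\ref{ass:main} holds if $c_2$ is small enough.

\emph{The joint problem is hard.} Draw the $\theta_i$ independently and uniformly. Consider a policy computed from at most $K_0=IA/(4608\alpha^2)$ episodes, and sample its action in each state. Let $T_i$ be the number of those episodes in which an action of group $i$ was played. For $i=(o,z)$, let $F_{i,a}$ be the event that $T_i\le8K_0/I$ and the policy plays $(z,a)$ in state $i$.

Fix $i$ and the other parameters. Let $\Pb_a$ be the law when $\theta_i=a$, and $\Pb_0$ the law when no action of group $i$ has the extra reward $\alpha$. Halting the algorithm just before $T_i$ would exceed $8K_0/I$ does not affect the events $F_{i,a}$. The laws $\Pb_0$ and $\Pb_a$ differ only in the reward of one action, with a divergence of at most $18\alpha^2$ per play. The events $F_{i,a}$ are disjoint, so the chain rule and the inequalities of Pinsker and Jensen give
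\[
\frac1A\sum_a\Pb_a(F_{i,a})\le\frac1A+\sqrt{\frac{9\alpha^2\cdot8K_0}{IA}}\le\frac12+\frac18 .
\]
At most $I/8$ groups have $T_i>8K_0/I$. Let $\xi\in[0,1]$ be the probability that the policy plays a suboptimal action in a uniformly random state. We have shown that $\Ex\xi\ge1/4$, which implies $\Pb(\xi>1/8)\ge1/7$. The suboptimality of the policy is at least $\alpha\xi$.

Finally, $K_0\ge c_3OC\alpha^{-\kappa-p/2}$ for a constant $c_3$, which we may take below $16^{-\kappa-p/2}$. For (a), choose $\alpha=(c_3OC/K)^{1/(\kappa+p/2)}$. Then $K\le K_0$, and each episode has expected regret at least $\alpha/4$. For (b), choose $\alpha=8\eps$. \qed

\section{Proof of Theorem~\ref{thm:deep}}
Here $\eps$ is the target accuracy, $\iota=\lceil c\log(2dOC/(\eps\delta))\rceil$, and $\delta_0=\exp(-c\,dO\iota)$. Put
\[
\Gamma=(dO\iota)^c,\qquad\Gamma'=c\,d\iota\Gamma,\qquad T=4\big\lceil C\,(c\,dO\,\Gamma'/\eps)^\kappa\big\rceil,\qquad\eta(n)=\Gamma\,(C/n)^{1/\kappa},
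\]
with $\eta(0)=\infty$. We take $\Gamma$ so large that, for $n\le T$, $\eta(n)$ exceeds $R(n,\delta_0)/n$, $c_1\sqrt{\iota/n}$, and the $\ell_1$ deviation that Azuma's inequality allows at confidence $\delta_0$ for an average of $n$ vectors in $[0,1]^E$. As in Appendix~\ref{app:meta}, the number of events used is polynomial in $dOC\iota/\eps$, and we work on their intersection.

\emph{Reaching the options.} Episodes are grouped into \emph{blocks} of length $T$. For each option we keep an integer $n_o$ and an \emph{access policy} that calls $o$ with probability at least $4n_o/T$. Initially $n_1=T/4$, and $n_o=0$ for $o>1$.

Suppose that in some block an option $o$ is called in more than $20(n_o+\iota)$ episodes. We then make the uniform mixture of that block's policies the access policy of $o$, set $n_o\gets2(n_o+\iota)$, and \emph{restart} the construction below. By Lemma~\ref{lem:mult}, the new access policy has the required property. There are at most $O\log_2T$ restarts.

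The same lemma shows that a block of the access policy reaches $o$ in at least $n_o$ episodes. We can therefore execute $n_o$ calls to $o$ in one block, with policies of our choice, by taking over the first call to $o$ in these episodes.

\emph{Building the libraries.} Process $o=O,\dots,1$ in turn. Let $Z\le3d$ be the sum of the option's own rewards and the advertised rewards of the entries it calls directly. Use the scaled outcome $Y=(Z,\mathbf 1\{e=1\},\dots,\mathbf 1\{e=p\})/(3d)$. Its means in the nominal process of $o$ form a set to which Appendix~\ref{app:refine} applies.

If $\eta(n_o)\le1/200$, choose $k_*$ with $100\eta(n_o)\le b_{k_*}<200\eta(n_o)$, and refine all cells down to level $k_*$. Answer each query by running the learner of $o$ for $n_o$ calls in one block, with no guard, and returning the uniform mixture and the average outcome. The base policies of the final cells form the library of $o$. If $\eta(n_o)>1/200$, the library is one arbitrary policy.

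Execute each library policy $\sigma_j$ another $n_o$ times, in one more block. Compute $\tilde q_j$ as in \eqref{eq:adv}, let $\hat r_j$ be the average of $Z$ (zero if $n_o=0$), and set
\[
\tilde r_j=\min\{2,\hat r_j+\beta_o\},\qquad\beta_o=\Gamma'\big(C/(n_o+\iota)\big)^{1/\kappa}.
\]
If $\eta(n_o)>1/200$, then $\beta_o\ge2$ and so $\tilde r_j=2$. When a pass ends without a restart, return the policy of the entry of option $1$ with the largest $\tilde r_j$.

\emph{The answers are accurate.} Under the nominal law, with probability at least $1-2\delta_0$, the answer to a query has gap and estimation error at most $\eta(n_o)\le b_{k_*}/100$, both measured with nominal models. Stop the run as soon as it has made more than $20d(n_{o'}+\iota)$ calls to some option $o'$. This does not happen in a block that causes no restart. By Lemma~\ref{lem:est}, a call to $o'$ has $\chi^2$ divergence at most $c_1\iota/(n_{o'}+\iota)$, so the stopped run accumulates at most $c\,dO\iota$. By Lemma~\ref{lem:change} and the choice of $\delta_0$, the probability of an inaccurate answer without a restart is at most $e^{-\iota}$.

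Lemma~\ref{lem:cells} therefore applies. A pass uses $\Ot(O(1+\eta(T)^{-p/2}))=\Ot((dO)^c\eps^{-p/2})$ blocks. Multiplying by $T$ and by the number of passes gives the stated number of episodes.

\emph{Optimism.} Suppose $\eta(n_o)\le1/200$. The average outcome of a query is within $\eta(n_o)$ of the nominal mean of its mixture. By Azuma's inequality under the actual law, it is also within $\eta(n_o)$ of the actual mean. After undoing the scaling, $(\hat r_j,\tilde q_j)$ is thus within $cd\,\eta(n_o)$ of the nominal reward and exit distribution of $\sigma_j$. By \eqref{eq:v2}, for each $v\in[0,1]^E$ some $\sigma_j$ is within $cdk_*\eta(n_o)$ of the nominal optimum for the exit values $v$. Since $k_*\le c\iota$, these two errors sum to at most $\beta_o$. Hence $\max_j(\tilde r_j+\langle\tilde q_j,v\rangle)$ is at least the smaller of $2$ and that nominal optimum. This also holds when $\eta(n_o)>1/200$.

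Call $v$ \emph{relevant} for $o$ if it is the vector of true optimal continuation values, in the whole problem, at some call to $o$. Relevant vectors lie in $[0,1]^E$. Given such a $v$, the optimal continuation vectors of the calls inside $o$ are again relevant. Use induction on $o=O,\dots,1$, with backward induction inside each option. For every relevant $v$, it shows that $\max_j(\tilde r_j+\langle\tilde q_j,v\rangle)$ is at least the true optimal value of $o$ with exit values $v$. For $o=1$ and $v=0$, the returned entry has $\tilde r_j\ge V^*$.

\emph{The returned policy is good.} Every entry of an option $o$ satisfies $\tilde r_j\le\Ex_{\sigma_j}[Z]+2\beta_o$ under the actual law. Substituting this inequality into itself along the hierarchy gives, for the returned entry,
\[
V^*\le\tilde r_j\le r(\sigma_j)+2\sum_o\beta_o\,\Ex_{\sigma_j}[\text{number of calls to }o].
\]
This policy was executed in $T/4$ episodes of a block that caused no restart. By Lemma~\ref{lem:mult}, it calls $o$ with probability at most $168(n_o+\iota)/T$. Since $n_o+\iota\le T$,
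\[
V^*-r(\sigma_j)\le336\,d\,\Gamma'C^{1/\kappa}\sum_o\frac{(n_o+\iota)^{1-1/\kappa}}T\le336\,dO\,\Gamma'(C/T)^{1/\kappa}\le\eps .
\]
This completes the proof. \qed

\section{Useful Lemmas}\label{app:useful}
The following facts are standard, and we include the short proofs.

\begin{lemma}\label{lem:mult}
Let $X_t\in[0,1]$ be adapted, with conditional means $x_t$. With probability at least $1-2e^{-\iota}$, for all $n$,
\[
\sum_{t\le n}X_t\le2\sum_{t\le n}x_t+\iota\qquad\text{and}\qquad\sum_{t\le n}x_t\le2\sum_{t\le n}X_t+2\iota.
\]
\end{lemma}
\begin{proof}
Apply Ville's inequality to the supermartingales $\exp\sum_t(X_t-2x_t)$ and $\exp\sum_t(x_t/2-X_t)$.
\end{proof}

\begin{lemma}\label{lem:est}
There is a constant $c_1$, depending only on $E$, with the following property. Compute $\hat r$ and $\tilde q$ as in Section~\ref{sec:meta} from $N\ge0$ independent calls with mean reward $r$ and exit distribution $q$. With probability at least $1-ce^{-\iota}$,
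\[
\chi^2(q\|\tilde q):=\sum_e\frac{(q_e-\tilde q_e)^2}{\tilde q_e}\le\frac{c_1\iota}{N+\iota},\qquad|\hat r-r|+\|\tilde q-q\|_1\le c_1\sqrt{\frac\iota{N+\iota}}.
\]
\end{lemma}
\begin{proof}
Bernstein's inequality gives $|N^e-Nq_e|\le\sqrt{2Nq_e\iota}+\iota$, and hence $Nq_e\le2N^e+4\iota$. It follows that $|\tilde q_e-q_e|\le c\sqrt{(N^e+\iota)\iota}/(N+E\iota)$. Squaring and dividing by $\tilde q_e$ gives the first bound. The second follows from $\|\tilde q-q\|_1^2\le\chi^2(q\|\tilde q)$ and Hoeffding's inequality.
\end{proof}

\begin{lemma}\label{lem:change}
Let $\Pb$ and $\widetilde\Pb$ be laws of an adaptive experiment of bounded length that differ only in the conditional distributions $q_i$ and $\tilde q_i$ of the successive exits, where $\tilde q_i$ has full support. Suppose $\sum_i\chi^2(q_i\|\tilde q_i)\le B$ surely, up to some stopping time. Then every event $F$ determined by that time satisfies $\Pb(F)\le(e^B\,\widetilde\Pb(F))^{1/2}$.
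\end{lemma}
\begin{proof}
Let $\mathcal L_n$ be the likelihood ratio after $n$ exits. Under $\widetilde\Pb$, the process $\mathcal L_n^2/\prod_{i\le n}(1+\chi^2(q_i\|\tilde q_i))$ is a martingale of mean $1$. The stopped ratio $\mathcal L$ therefore satisfies $\widetilde\Ex\mathcal L^2\le e^B$. Apply Cauchy--Schwarz to $\Pb(F)=\widetilde\Ex[\mathcal L\mathbf 1_F]$.
\end{proof}

\end{document}
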